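\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newenvironment{pf}{\par\noindent\textbf{Proof: }}{\qed\par\medskip}

\title{A Short Proof of the Stability Bound\\ for Weighted Parameter Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted parameter averaging (WPA) trains an SVM on each of $M$ partitions of $L$ points and returns the best linear combination of the results. Das and Bhattacharya state that replacing one point moves this combination by $O(\frac1{ML})$, when the data have norm at most $R$ and the local SVMs have squared norm $\frac1M$. We give a proof of a few lines, valid for every $L$ and every $M>R^2$, which computes the displacement exactly and bounds it by $\frac{R}{\lambda ML}$. The restriction on $M$ cannot be dropped: the statement has counterexamples whenever $2\le M\le R^2$. It is also false if the norm condition is read as a rescaling of arbitrary local SVMs. For that setting we prove a replacement bound and show that its rate is attained.
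\end{abstract}

\section{Introduction}

When a training set is spread over $M$ machines with $L$ points each, a cheap way to learn a linear classifier is to train on every machine separately and combine the results. Parameter averaging (PA) \cite{mann,zinkevich} takes their mean. Mann et al.\ \cite{mann} showed, for maximum entropy models, that this mean moves by $O(\frac1{ML})$ when one training point is replaced.

Weighted parameter averaging (WPA), due to Das and Bhattacharya \cite{das}, learns the coefficients of the combination by minimizing the regularized hinge loss. Izbicki and Shelton \cite{owa} study the statistical error of a related estimator. The main theorem of \cite{das}, Theorem 2.4 there, asserts that WPA also has stability $O(\frac1{ML})$. The argument introduces an intermediate optimization problem and combines three Bregman divergence estimates, with constants that depend on the least eigenvalues of Gram matrices. The bound is announced again in \cite{das17}, and we know of no other approach to it.

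In this paper, we obtain the bound by computing the output of WPA. The hypotheses of \cite{das} place the local SVMs in a ball on which the hinge loss is affine, as soon as $M>R^2$. Their mean is then the SVM of the whole dataset, so WPA returns it (section \ref{sec:main}). The fact that an SVM in this ball is a multiple of the signed data mean is known. See van Rooyen, Menon and Williamson \cite[Proposition 7]{unhinged}, where strong regularization keeps the solution in the ball, and the earlier work of Hastie et al.\ \cite{hastie}. Our contribution is to notice that this fact decides the stability of WPA.

We also show that the statement extends no further. It fails for $2\le M\le R^2$. Moreover, the norm condition has two readings. Section 2.4 of \cite{das} imposes it on the local SVMs themselves, and this is the statement we prove. The proofs in \cite{das} speak instead of scaling the local SVMs. Under that reading the theorem is false for every $M\ge2$ (section \ref{sec:toy}), and section \ref{sec:general} gives a bound to use in its place. The proof of the main theorem depends on neither of these two sections.

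\section{Stability of Weighted Parameter Averaging}

We first fix notation and recall the statement. We then prove it, and finally consider local SVMs of arbitrary norm.

\subsection{Background}

A labelled point $(x,y)\in\RR^d\times\{-1,+1\}$ enters the hinge loss only through $a=yx$, so we regard a sample as a list of such vectors. A bias, if present, is a coordinate of $x$. Throughout, $\|a\|\le R$ for all points, and $\lambda>0$. For a sample $T$, put
\[
F_T(w)=\lambda\|w\|^2+\frac1{|T|}\sum_{a\in T}\max(0,1-a\cdot w),
\qquad
\mu_T=\frac1{2\lambda|T|}\sum_{a\in T}a .
\]
The function $F_T$ is strongly convex, so it has a unique minimizer on every subspace. Its minimizer on $\RR^d$ is the \emph{SVM of $T$}. We call $a\cdot w$ the \emph{margin} of $a$ at $w$.

\subsection{Weighted parameter averaging (WPA)}

Let $S$ consist of partitions $S_1,\dots,S_M$ of $L$ points each. Let $\hat w_m$ be the SVM of $S_m$, and let $\hat W=[\hat w_1,\dots,\hat w_M]$. WPA returns $\theta=\hat W\beta$, where $\beta\in\RR^M$ minimizes $F_S(\hat W\beta)$. In other words, $\theta$ is the minimizer of $F_S$ on the span $V$ of the local SVMs.

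Let $S'$ be obtained by replacing one point $a_*$ of $S_M$ with $a_*'$. Primes mark the corresponding objects for $S'$. The theorem of \cite{das} states that $\|\theta-\theta'\|=O(\frac1{ML})$ under the standing condition
\begin{equation}\label{eq:norm}
\|\hat w_m\|^2=\|\hat w'_m\|^2=\frac1M,\qquad m=1,\dots,M .
\end{equation}
This condition is introduced there together with $\|\hat W\|_F=\|\hat W'\|_F=1$, which it implies.

\subsection{Bound on stability of WPA}\label{sec:main}

Let $\mathcal B$ be the open ball $\{w:\|w\|<1/R\}$. We use the following lemma in one direction for the partitions and in the other for the whole dataset.

\begin{lem}\label{lem:mean}
A point $w\in\mathcal B$ is the SVM of $T$ if and only if $w=\mu_T$.
\end{lem}
\begin{pf}
On $\mathcal B$ every margin is less than $1$, so $F_T(w)=\lambda\|w\|^2+1-2\lambda\,\mu_T\cdot w$, with gradient $2\lambda(w-\mu_T)$. As $F_T$ is convex, $w$ is a global minimizer exactly when this gradient vanishes.
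\end{pf}

\begin{thm}\label{thm:main}
Suppose that \eqref{eq:norm} holds and $M>R^2$, or, more generally, that all $\hat w_m$ and $\hat w_m'$ lie in $\mathcal B$. Then
\[
\|\theta-\theta'\|=\frac{\|a_*-a_*'\|}{2\lambda ML}\le\frac{R}{\lambda ML}.
\]
\end{thm}
\begin{pf}
By lemma \ref{lem:mean}, $\hat w_m=\mu_{S_m}$ for all $m$. Hence $\mu_S=\frac1M\sum_m\hat w_m$, which lies in both $\mathcal B$ and $V$. By the lemma again, $\mu_S$ minimizes $F_S$ on $\RR^d$, and therefore on $V$. Thus $\theta=\mu_S$. Likewise $\theta'=\mu_{S'}$, and $\mu_S-\mu_{S'}=(a_*-a_*')/(2\lambda ML)$.
\end{pf}

This completes the proof of the $O(\frac1{ML})$ bound. It requires no assumption on the rank or conditioning of $\hat W$. It also shows that \eqref{eq:norm} is a strong hypothesis: for $M>R^2$ it makes WPA, PA and the SVM of $S$ coincide.

\subsection{Bound without the norm condition}\label{sec:general}

A finite convex function attains its minimum on a subspace $E$ at $w\in E$ exactly when it has a subgradient at $w$ orthogonal to $E$. With the sum and chain rules, this gives the usual optimality condition \cite[Theorems 23.8, 23.9 and 27.4]{rock}. For $T=(a_1,\dots,a_N)$, a point $w\in E$ minimizes $F_T$ on $E$ if and only if
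\begin{equation}\label{eq:kkt}
g:=2\lambda w-\frac1N\sum_{i=1}^N\alpha_ia_i\ \perp\ E
\end{equation}
for some multipliers $\alpha_i\in[0,1]$ with $\alpha_i=1$ if $a_i\cdot w<1$ and $\alpha_i=0$ if $a_i\cdot w>1$. In that case $-g$ is the component of $\frac1N\sum_i\alpha_ia_i$ orthogonal to $E$, so $\|g\|\le R$.

For $E=E'$, the next lemma is the stability theorem of Bousquet and Elisseeff \cite{be}. Its proof, in appendix A, is the standard monotonicity argument (see \cite[Lemmas 6 and 21]{rubinstein}), keeping two terms that vanish when the subspaces agree.

\begin{lem}\label{lem:two}
Let $T,T'$ be samples of size $N$ that differ in one point. Let $w,w'$ minimize $F_T,F_{T'}$ on subspaces $E,E'$, with $g,g'$ as in \eqref{eq:kkt}. Then $D=\|w-w'\|$ satisfies
\[
2\lambda D^2\le\frac{2R}{N}D-g\cdot w'-g'\cdot w .
\]
In particular, $D\le\frac{R}{\lambda N}$ if $E=E'$.
\end{lem}

So the bound $\frac R{\lambda ML}$ also holds when $V=V'$, and when $M=1$, where WPA is the ordinary SVM. In general a square root appears. Fractional powers likewise occur in the bounds of Cortes, Mohri and Talwalkar \cite{cortes} for SVMs with a perturbed kernel.

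\begin{thm}\label{thm:general}
For arbitrary local SVMs, with $B=\max(|\beta_M|,|\beta'_M|)$,
\[
\|\theta-\theta'\|\le\frac R\lambda\left(\frac1{ML}+\sqrt{\frac BL}\right).
\]
\end{thm}
\begin{pf}
Lemma \ref{lem:two} with $E=E'=\RR^d$ gives $\|\hat w_M-\hat w_M'\|\le\frac R{\lambda L}$. Now apply it to $S,S'$ and $V,V'$. The vector $g$ is orthogonal to every $\hat w_m$, and $\hat w_m'=\hat w_m$ for $m<M$. Therefore
\[
|g\cdot\theta'|=|\beta_M'\;g\cdot(\hat w_M'-\hat w_M)|\le\frac{BR^2}{\lambda L},
\]
and the same bound holds for $|g'\cdot\theta|$. Hence $D=\|\theta-\theta'\|$ satisfies $D^2\le sD+t^2$, with $s=\frac R{\lambda ML}$ and $t=\frac R\lambda\sqrt{B/L}$. This forces $D\le s+t$.
\end{pf}

For weights of order $\frac1M$, as in PA, the rate is $O(\frac1{\sqrt{ML}})$.

\section{Results on a Toy Dataset}\label{sec:toy}

In this section, we solve WPA exactly on one family of datasets and use it to test the limits of both theorems. The data contain two margin constraints that are almost parallel inside $V$, so a slight rotation of $V$ moves their intersection a long way.

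\subsection{Construction}

\begin{thm}\label{thm:lower}
Let $R=1$, $\lambda=\frac1{24}$ and $M\ge2$, and let $L\ge\max(M,64)$ be a multiple of $6$. There are datasets $S,S'$ in $\RR^{M+1}$, differing in one point, for which all local SVMs are unit vectors, $B=\frac1M$, and
\[
\|\theta-\theta'\|\ge\frac1{\sqrt{2ML}}\quad\text{if }M\ge3,
\qquad
\|\theta-\theta'\|\ge\frac1{4L^{2/3}}\quad\text{if }M=2 .
\]
The Gram matrices of $\hat W$ and $\hat W'$ are equal, do not depend on $L$, and have least eigenvalue at least $\frac12$.
\end{thm}
\begin{pf}
Put $n=M-1$. Take $k=\sqrt{L/n}$ if $M\ge3$, and $k=2L^{2/3}$ if $M=2$. In both cases $1\le k\le L/2$. Set
\[
h=\frac{L}{2nk^2}\le\frac12,\qquad \gamma=\frac{h(k-1)}{ML}\in[0,1].
\]

\emph{The data.} Choose unit vectors $u_1,\dots,u_n$ with pairwise inner products $\frac12$, and orthonormal vectors $e,f$ orthogonal to all of them. Let
\[
b=\frac1n\sum_mu_m,\qquad c=\frac2M\sum_mu_m,\qquad p=(1-\gamma)b+hf .
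\]
Then $u_m\cdot b=\|b\|^2=\frac M{2n}\le1$ and $u_m\cdot c=b\cdot c=1$. Let $v$ and $v'$ be the values of $\sqrt{1-s^2}\,e+sf$ at $s=\frac{k-1}L$ and $s=\frac kL$. This curve has speed at most $2$ on $[0,\frac12]$, so $\|v-v'\|\le\frac2L$.

For $m\le n$, let $S_m$ contain $L/3$ copies each of $u_m$, $p$ and $-p$. Let $S_M$ contain $L$ copies of $v/12$. To form $S_M'$, replace one of them by $(v+L(v'-v))/12$. This vector has norm at most $\frac14$, and the mean of $S_M'$ is $v'/12$.

To see that $R=1$ is admissible, it remains to check $\|p\|\le1$. If $M\ge3$, then $\|p\|^2\le\frac34+\frac14$. If $M=2$, then $h=\frac18L^{-1/3}\le\frac{k-1}{2L}$, so $h^2\le\gamma$ and $\|p\|^2\le(1-\gamma)^2+\gamma\le1$.

\emph{The local SVMs.} We verify \eqref{eq:kkt} with $2\lambda=\frac1{12}$. At $w=u_m$, the point $u_m$ has margin $1$ and the points $\pm p$ have margin at most $1$. The multipliers $\frac14,1,1$ on $u_m,p,-p$ give $g=0$, so $\hat w_m=u_m$. In the last partition all margins at $v$ or $v'$ are at most $\frac14$, and multipliers equal to $1$ give $\hat w_M=v$ and $\hat w_M'=v'$. Both Gram matrices are thus block diagonal, with blocks $\frac12(I_n+\mathbf 1\mathbf 1^T)$ and $1$.

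\emph{The outputs of WPA.} We claim that
\[
\theta=c+\frac1M\,v,\qquad\theta'=c+\frac{k-1}{kM}\,v' .
\]
These vectors lie in $V$ and $V'$ respectively, and both have $f$-coordinate $\frac{k-1}{ML}$. At either of them, the points $u_m$ and $p$ therefore have margin exactly $1$, and all other points have margin less than $1$.

For $S$, put multiplier $\frac12$ on the points $u_m$ and $1$ on the rest. Then
\[
g=\frac{\theta}{12}-\frac{n}{6M}\,b-\frac{v}{12M}=0 .
\]
For $S'$, put $1-\frac\gamma2$ on the points $u_m$, $\frac12$ on the points $p$, and $1$ on the rest. Then
\[
g'=\frac{\theta'}{12}-\frac n{3M}\Big(\big(1-\tfrac\gamma2\big)b-\tfrac12p\Big)-\frac{v'}{12M}
=\frac1{12M}\Big(2nh\,f-\frac{v'}k\Big).
\]
This vector is orthogonal to each $u_m$. It is orthogonal to $v'$ because $2nhk/L=1/k$. The claim follows from \eqref{eq:kkt}.

Hence $B=\frac1M$, and $\|\theta-\theta'\|\ge\frac1M-\frac{k-1}{kM}=\frac1{kM}$. Substituting the value of $k$ and using $n\ge M/2$ gives the stated bounds.
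\end{pf}

Appendix B shows that the example survives the addition of a bias coordinate, which raises $R^2$ by $1$.

\subsection{Comparison with the stability bounds}

\emph{The restriction on $M$ is necessary.} Multiply the data by $\sqrt M$ and take $\lambda=\frac M{24}$. Each objective becomes $w\mapsto F_T(\sqrt Mw)$, so all minimizers are divided by $\sqrt M$. Now \eqref{eq:norm} holds exactly and the data have norm at most $\sqrt M$, yet $ML\|\theta-\theta'\|\to\infty$ as $L\to\infty$. Together with section 2, this shows that \eqref{eq:norm} yields an $O(\frac1{ML})$ bound for every $\lambda$ if and only if $M=1$ or $M>R^2$.

\emph{Rescaling cannot replace the norm condition.} Scaling the columns of $\hat W$ to norm $1/\sqrt M$ after training changes neither $V$ nor $\theta$. If \eqref{eq:norm} means only this, then theorem \ref{thm:lower} refutes the $O(\frac1{ML})$ bound for every $M\ge2$, with $R=1$ and $\lambda=\frac1{24}$. This remains so if the constant may depend on $M$ and on the Gram matrices. For $M\ge3$, theorems \ref{thm:general} and \ref{thm:lower} give
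\[
\frac1{\sqrt{2ML}}\le\|\theta-\theta'\|\le\frac{48}{\sqrt{ML}}
\]
on these datasets, so the rate in theorem \ref{thm:general} is attained.

\emph{The gap in the earlier argument.} Write $\ell(t)=\max(0,1-t)$. The proof of \cite[Lemma 2.3]{das} uses the inequality
\[
\ell(t_1)-\ell(t_2)+\ell(t_3)-\ell(t_4)\le|t_1-t_2+t_3-t_4|
\]
for four margins $t_1,\dots,t_4$. It holds when all four are at most $1$, but it fails at $(0,1,2,1)$.

\section{Conclusion}

Under the norm condition of \cite{das} and for $M>R^2$, WPA returns the signed data mean divided by $2\lambda$, and the $O(\frac1{ML})$ stability bound follows by subtraction. The bound can fail as soon as the local SVMs reach norm $1/R$. For arbitrary local SVMs combined with weights of order $\frac1M$, the worst-case rate is $\frac1{\sqrt{ML}}$.

\section*{Appendix A}

\textbf{Proof of lemma \ref{lem:two}: }
Suppose that the samples differ at index $N$. Since $g\cdot w=g'\cdot w'=0$,
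\[
-g\cdot w'-g'\cdot w=(g-g')\cdot(w-w')
=2\lambda D^2-\frac1N\sum_{i=1}^N(\alpha_ia_i-\alpha_i'a_i')\cdot(w-w').
\]
For $i<N$ the summand equals $(\alpha_i-\alpha_i')(a_i\cdot w-a_i\cdot w')$. This is at most $0$, because a strictly larger margin never has a larger multiplier. The last summand is at most $2RD$, and the inequality follows. If $E=E'$, then $g\cdot w'=g'\cdot w=0$, so $D\le\frac R{\lambda N}$. \qed

\section*{Appendix B}

In \cite{das} the bias is represented by a last feature equal to $1$. To put either scaling of the toy dataset in this form, realize each vector $a$ as the point $x=(ya,1)$ with label $y$, so that $yx=(a,y)$. Use each label equally often within every block of $L/3$ copies, and within the last partition. This is possible because $6$ divides $L$. The replacement point keeps the label of the point it replaces.

In the proof of theorem \ref{thm:lower}, the multipliers are constant on each of these groups. The new coordinate therefore cancels in every sum $\sum_i\alpha_ia_i$. The same solutions, extended by a zero bias, have the same margins and still satisfy \eqref{eq:kkt}. All the lower bounds remain valid, with $R^2$ increased by $1$.

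\end{document}
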